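# ADMM-type Methods without Lagrange Multipliers for a Class of Monotone Problems, and Lions' Domain Decomposition Method without Interface Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ADMM-type methods for variational inequalities with a linear coupling constraint. The operator is the sum of a convex subdifferential and an everywhere defined mapping which, on bounded sets, is bounded and uniformly monotone of power type. We prove that the primal iterates converge strongly to the solution even if no Lagrange multiplier exists. The operator need not have a potential, and the undamped Peaceman–Rachford case is included. As a consequence, Lions' nonoverlapping Schwarz method converges in the energy norm without the usual assumption of square integrable interface fluxes. This holds for equations of $p$-Laplace type in $\mathbb R^d$, $p\ge 2d/(d+1)$, with measurable, possibly nonsymmetric coefficients on arbitrary Lipschitz partitions. For conforming linear finite elements, the convergence is mesh independent. For Lipschitz continuous, strongly monotone equations, we characterize the rates $O(k^{-s})$, $0<s<1/2$. A counterexample shows that convergence fails for general strongly and maximally monotone operators.

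## 1 Introduction

The problem of this paper is to find $x^*\in\operatorname{dom}f$ with

$$Ax^*=b,\qquad \langle Gx^*\mid x-x^*\rangle+f(x)-f(x^*)\ge0\quad\text{for all }x\in V\text{ with }Ax=b.\tag{1}$$

Here $V$ is a reflexive Banach space, $\mathcal K$ is a Hilbert space, $A\in\mathcal L(V,\mathcal K)$, and $b\in\mathcal K$. The function $f:V\to(-\infty,+\infty]$ is proper, convex and lower semi-continuous, and $G:V\to V^*$ is monotone. Typically $V=V_1\times\dots\times V_N$, and the blocks interact only through $Ax=\sum_iA_ix_i$. A *multiplier* is an element $\mu\in\mathcal K$ with

$$0\in\partial f(x^*)+Gx^*+A^*\mu.\tag{2}$$

Many versions of the alternating direction method of multipliers (ADMM) are proximal-point methods for this KKT system [2, 5, 18]. Börgens and Kanzow [1] show this for a regularized Jacobi-type ADMM in Hilbert spaces, and they deduce convergence if a multiplier exists. Without a multiplier, the iteration has no fixed point and the argument does not start.

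This difficulty is present in the main application of [1], domain decomposition. There $A$ measures the jumps across the interfaces in $L^2$, so its range is not closed. A multiplier exists only if the conormal derivatives of the unknown solution are square integrable on the interfaces. On the partition into four squares used in [1], a checkerboard coefficient with values $1$ and $6$ can already destroy this property, see Section 6.3.

The same hypothesis underlies the nonoverlapping Schwarz method of Lions [13], which is closely related to ADMM [8] and is a Peaceman–Rachford iteration in the sense of [14]. Its energy proof [4, 13] controls the $L^2$-error of the Robin data, and this error has to be finite initially. The nonlinear two-subdomain theory of Engström and Hansen [6] also assumes additional regularity of the flux. After discretization a multiplier exists, but the known contraction factors tend to one as the mesh is refined [17].

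Some results without multipliers are available for convex minimization. They concern the augmented Lagrangian method [7, 18], ADMM for linear inverse problems with a strongly convex penalty [11], averaged primal-dual iterates [15], and averaged or subsequential objective values of Douglas–Rachford splitting [19]. All of them use an objective function. To the best of our knowledge, convergence of Lions' method without interface regularity has not been established for general partitions or for nonlinear equations.

Our results are as follows. First, if $G$ is bounded and uniformly monotone of power type on bounded sets, the primal iterates converge strongly whenever (1) is solvable. No multiplier, potential, Lipschitz condition or damping is needed. Second, for Lipschitz continuous, strongly monotone equations, we determine exactly when the error is $O(k^{-s})$ with $0<s<1/2$. Third, for the quasilinear equations of Section 6, we remove the regularity hypothesis from the parallel and the sequential method of Lions and, for $p=2$, from the method of [1]. Cross points and interior subdomains are allowed. Finally, we prove a mesh independence principle for linear finite elements, of the kind observed numerically in [1, Table 1].

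The usual energy identity gives convergence only in the Cesàro sense. Our main step is an estimate for the displacement of the multipliers over $m$ iterations, at every scale $m$. It bounds the mean oscillation of the primal iterates as a function of the iteration index. Campanato's dyadic argument from regularity theory [3] then controls every single iterate.

Section 2 contains the assumptions, and Section 3 presents the method. The convergence theorem and the counterexample are in Section 4, and the exact rates are in Section 5. Section 6 treats domain decomposition, and Section 7 lists the limitations.

## 2 Definitions and Preliminaries

All spaces are real, and $\langle\cdot\mid\cdot\rangle$ denotes both duality pairings and scalar products. We measure monotonicity by a seminorm, because elliptic operators do not see constants on interior subdomains. The basic case is $|\cdot|_\circ=\|\cdot\|$.

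**Assumption 2.1.**

(A1) Problem (1) has a solution $x^*$.

(A2) There are a continuous seminorm $|\cdot|_\circ$ on $V$ and $\kappa>0$ such that $\|x\|\le\kappa(|x|_\circ+\|Ax\|)$ for all $x\in V$.

(A3) There is $q\ge2$ such that, for every $R>0$, there are $c_R,L_R>0$ with

$$\langle Gx-Gy\mid x-y\rangle\ge c_R|x-y|_\circ^q,\qquad\|Gx\|\le L_R\qquad\text{for }\|x\|,\|y\|\le R.$$

No constraint qualification is imposed. To measure the violation of (2), put $\psi(x):=f(x^*+x)-f(x^*)+\langle Gx^*\mid x\rangle$ and

$$\varepsilon(\mu):=-\min_{\|x\|\le1}\{\psi(x)+\langle\mu\mid Ax\rangle\},\qquad\omega(n):=\inf_{\mu\in\mathcal K}\Big\{\varepsilon(\mu)+\frac{1+\|\mu\|^2}{n}\Big\}.$$

Then $\varepsilon(\mu)\ge0$, with equality exactly for multipliers. If $f=0$, then $\varepsilon(\mu)=\|Gx^*+A^*\mu\|$. Such quantities are familiar from approximate source conditions in regularization theory [10]. The function $\omega$ is positive and nonincreasing, and $n\omega(n)$ is nondecreasing. Since $\psi$ is convex and $\psi(0)=0$,

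$$\psi(x)+\langle\mu\mid Ax\rangle\ge-\varepsilon(\mu)\max\{1,\|x\|\}\qquad\forall x\in V.\tag{3}$$

**Lemma 2.2.** *Under (A1), $\omega(n)\to0$ for $n\to\infty$.*

*Proof.* Let $\delta>0$. The set $\{(Ax,t)\mid\|x\|\le1,\ t\ge\psi(x)\}$ is convex, and it is closed because the unit ball is weakly compact. By (1), it does not contain $(0,-\delta)$. Hence there is a pair $(\mu,\lambda)$ with $\langle\mu\mid y\rangle+\lambda t>-\lambda\delta$ for all its elements $(y,t)$. The element $(0,0)$ shows $\lambda>0$, so $\varepsilon(\mu/\lambda)\le\delta$. Thus $\limsup_n\omega(n)\le\delta$. □

## 3 The ADMM-type Method

Let $\mathcal Z$ be a Hilbert space and $B\in\mathcal L(V,\mathcal Z)$. This operator defines the regularization and may be zero.

**Algorithm 3.1.** *(Relaxed ADMM-type Method)*

*(S.0) Choose $(z^0,\mu^0)\in\mathcal Z\times\mathcal K$ and $\rho\in(0,2]$, and put $k:=0$.*

*(S.1) Find $x^k\in V$ and $s^k\in\partial f(x^k)$ with*

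$$s^k+Gx^k+A^*(\mu^k+Ax^k-b)+B^*(Bx^k-z^k)=0.\tag{4}$$

*(S.2) Put $z^{k+1}:=z^k+\rho(Bx^k-z^k)$ and $\mu^{k+1}:=\mu^k+\rho(Ax^k-b)$.*

*(S.3) Increase $k$ by one and return to (S.1).*

We assume that the subproblems (4) are solvable; this is verified for the application in Section 6. A penalty parameter $\beta>0$ is introduced by multiplying $A$ and $b$ by $\sqrt\beta$.

**Remark 3.2.** Algorithm 3.1 is a common form of several known methods.

(a) For $\rho=1$, the choice $B=0$ gives the method of multipliers. In a Hilbert space, $B=I$ gives its proximal version [18].

(b) Let $V$ be a product of Hilbert spaces, let $f$ and $G$ be separable, and put $(Mx)_i:=\sum_{j\ne i}A_i^*A_jx_j$. Take $\gamma\ge\|M\|$, $B:=(\beta(\gamma I-M))^{1/2}$, $z^0\in\operatorname{ran}B$, $\rho=1$, and the penalty parameter $\beta$. Then $\beta A^*A+B^*B$ is block diagonal, so (4) splits into $N$ independent problems. By [1, Lem. 4.2], this is the regularized Jacobi-type ADMM.

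(c) Let $f$ and $G$ be separable, let $b=0$, and define

$$(Sx)_i:=\sum_{j<i}A_i^*A_jx_j-\sum_{j>i}A_i^*A_jx_j.$$

With $B=0$ and $G+S$ in place of $G$, equation (4) becomes the sequential sweep

$$0\in\partial f_i(x_i^k)+G_ix_i^k+A_i^*\Big(\mu^k+2\sum_{j<i}A_jx_j^k+A_ix_i^k\Big),\qquad i=1,\dots,N.\tag{5}$$

Since $S$ is bounded and $\langle Sx\mid x\rangle=0$, condition (A3) is preserved. If $Sx^*\in\operatorname{ran}A^*$, then $x^*$ also solves the modified problem. This holds for $N=2$, where $Sx^*=A^*(A_1x_1^*)$. In that case, $\rho=1$ gives the classical two-block ADMM in its Douglas–Rachford form, with multiplier $\mu^k+A_1x_1^k$, and $\rho=2$ gives the Peaceman–Rachford method [5, 14].

## 4 Convergence Analysis

Assumption 2.1 holds in this section, except in Example 4.7. In all proofs and auxiliary results, we translate $x$ by $x^*$ and $z$ by $Bx^*$, so that $x^*=0$ and $b=0$. We write

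$$w^k:=(z^k,\mu^k),\qquad v^k:=(Bx^k-z^k,Ax^k),\qquad F^k:=s^k+Gx^k,$$

so that $w^{k+1}=w^k+\rho v^k$. We also put

$$\Lambda(k,l):=\langle s^k-s^l\mid x^k-x^l\rangle+\langle Gx^k-Gx^l\mid x^k-x^l\rangle,$$

where both summands are nonnegative. We begin with the standard proximal-point identities.

**Lemma 4.1.** *For $\mu\in\mathcal K$, $\bar w:=(0,\mu)$ and all $k,l\ge0$,*

$$\|w^{k+1}-\bar w\|^2+2\rho\langle F^k+A^*\mu\mid x^k\rangle+\rho(2-\rho)\|v^k\|^2=\|w^k-\bar w\|^2,\tag{6}$$

$$\|w^{k+1}-w^{l+1}\|^2+2\rho\Lambda(k,l)+\rho(2-\rho)\|v^k-v^l\|^2=\|w^k-w^l\|^2.\tag{7}$$

*Proof.* Testing (4) with $x^k$ gives $\langle v^k\mid w^k+v^k-\bar w\rangle=-\langle F^k+A^*\mu\mid x^k\rangle$. Expanding $\|w^k+\rho v^k-\bar w\|^2$ yields (6). For (7), apply the same computation to the difference of (4) at the indices $k$ and $l$. □

Consequently, $\|w^{k+m}-w^k\|$ is nonincreasing in $k$ for each $m$, and

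$$2\rho\sum_{j\ge k}\Lambda(j,j+m)\le\|w^{k+m}-w^k\|^2.\tag{8}$$

In particular, $\|v^k\|$ is nonincreasing, and $\|Ax^k\|\le\|v^k\|\le r_0:=\|v^0\|$. The convex set

$$\mathcal S:=\{x\in V\mid|x|_\circ\le1,\ \|Ax\|\le r_0\}$$

lies in the ball of radius $R:=\kappa(1+r_0)$. Put $c:=c_R$ and $\phi(t):=t\min\{t,1/2\}^{q-1}$.

**Lemma 4.2.** *If $|x|_\circ\le1/2$ and $\|Ax\|,\|Ay\|\le r_0$, then $\langle Gy-Gx\mid y-x\rangle\ge c\,\phi(|y-x|_\circ)$.*

*Proof.* Let $t:=|y-x|_\circ$. If $t\le1/2$, then $x,y\in\mathcal S$ and (A3) applies. Otherwise $y':=x+(y-x)/(2t)\in\mathcal S$, and monotonicity gives

$$\langle Gy-Gx\mid y-x\rangle\ge\langle Gy'-Gx\mid y-x\rangle\ge2t\,c\,2^{-q}.\qquad\square$$

By (A2), there is a constant $C_0$, depending only on $\kappa,q,r_0$, with $\max\{1,\|x^k\|\}\le C_0(1+\phi(|x^k|_\circ))$ for all $k$. Fix $n_0$ with $\omega(n_0)\le\min\{1,c/(4C_0)\}$. From now on, $C$ denotes constants that depend only on $\rho,q,\kappa$ and on upper bounds for $1/c$, $L_R$, $\|A\|$, $\|B\|$, $\|w^0\|$, $r_0$ and $n_0$. Define

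$$\theta^k:=f(0)-f(x^k)+\langle s^k\mid x^k\rangle\ge0,\qquad e^k:=\theta^k+\phi(|x^k|_\circ).$$

**Lemma 4.3.** *We have*

$$\sum_{k<n}\big(e^k+(2-\rho)\|v^k\|^2\big)\le Cn\,\omega(n)\qquad\forall n\ge n_0,\tag{9}$$

$$\sum_{k\ge0}\Lambda(k,k+m)\le Cm\qquad\forall m\ge1.\tag{10}$$

*Proof.* For $n\ge n_0$, choose $\mu$ with $\varepsilon(\mu)+(1+\|\mu\|^2)/n\le2\omega(n)$. Then $C_0\varepsilon(\mu)\le c/2$. By (3) and Lemma 4.2,

$$\begin{aligned}\langle F^k+A^*\mu\mid x^k\rangle&=\theta^k+\psi(x^k)+\langle\mu\mid Ax^k\rangle+\langle Gx^k-G0\mid x^k\rangle\\&\ge\theta^k+\tfrac c2\phi(|x^k|_\circ)-C_0\varepsilon(\mu).\end{aligned}$$

Since $\|w^0-\bar w\|^2\le Cn\omega(n)$, summation of (6) gives (9) and $\|w^n-\bar w\|^2\le Cn\omega(n)$. Hence $\|w^n-w^0\|^2\le Cn$ for $n\ge n_0$. For $n<n_0$, the same bound follows from $\|w^n-w^0\|\le2r_0n$. Now (10) follows from (8). □

The next result is the key estimate. The preceding proof bounds the squared displacement over $m$ steps by $Cm$. We show that this bound improves by a power of $m/\ell$ after $\ell$ iterations in $\mathcal S$, up to an additive constant.

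**Proposition 4.4.** *Let $I=\{a,\dots,n\}$ have $\ell$ elements. Suppose that $x^k\in\mathcal S$ for $k\in I$ and that $\sum_{k\in I}\theta^k\le\ell$. Then*

$$\|w^{k+m}-w^k\|^2\le C\Big(1+m\Big(\frac m\ell\Big)^{1/q}\Big)\qquad\text{for }1\le m\le\frac\ell8,\quad k\ge a+\frac\ell2.$$

*Proof.* By averaging over the integers in $[a,a+\ell/4]$, we find one of them, say $a'$, with $\sum_{k=a'}^{a'+m-1}\theta^k\le4m$. Put $n':=n-m$ and

$$X^k:=\sum_{j=k}^{k+m-1}x^j,\qquad\Delta^k:=\mu^{k+m}-\mu^k=\rho AX^k,\qquad\Sigma:=\sum_{k=a'}^{n'}\|\Delta^k\|^2.$$

By (4), we have $A^*\mu^k=-s^k-g^k$, where $g^k:=Gx^k+A^*Ax^k+B^*(Bx^k-z^k)$ satisfies $\|g^k\|\le C$ for $k\in I$. Therefore

$$\frac\Sigma\rho=\sum_{k=a'}^{n'}\langle s^k-s^{k+m}\mid X^k\rangle+\sum_{k=a'}^{n'}\langle g^k-g^{k+m}\mid X^k\rangle=:\Sigma_1+\Sigma_2.$$

We first estimate $\Sigma_1$. For arbitrary indices $j,k,l$, the subgradient inequality gives

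$$\begin{aligned}\langle s^k\mid x^j\rangle&\le\theta^k+f(x^j)-f(0),\\-\langle s^l\mid x^j\rangle&=-\langle s^l\mid x^l\rangle+\langle s^l-s^j\mid x^l-x^j\rangle+\langle s^j\mid x^l-x^j\rangle\\&\le-\theta^l+\Lambda(j,l)+f(0)-f(x^j).\end{aligned}$$

Thus $\langle s^k-s^{k+m}\mid x^j\rangle\le\theta^k-\theta^{k+m}+\Lambda(j,k+m)$. We sum over $k\le j<k+m$ and then over $k$. The $\theta$-terms telescope, so the choice of $a'$ and (10) yield

$$\Sigma_1\le4m^2+\sum_{i=1}^mCi\le Cm^2.$$

In $\Sigma_2$ we sum by parts. There are $2m$ boundary terms, each bounded by $Cm$, so

$$\Sigma_2\le Cm^2+\sum_{k=a'}^{n'-m}\langle g^{k+m}\mid X^{k+m}-X^k\rangle.$$

By (A2),

$$\|X^{k+m}-X^k\|\le\kappa\sum_{j=k}^{k+m-1}|x^{j+m}-x^j|_\circ+\frac\kappa\rho\big(\|\Delta^{k+m}\|+\|\Delta^k\|\big).$$

Moreover, Hölder's inequality, (A3) and (10) give

$$\sum_{j=a}^{n'}|x^{j+m}-x^j|_\circ\le C\ell^{1-1/q}m^{1/q}.$$

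Together with $\sum_{k=a'}^{n'}\|\Delta^k\|\le\sqrt{\ell\Sigma}$, these estimates show

$$\Sigma\le C\big(m^2+m\ell(m/\ell)^{1/q}+\sqrt{\ell\Sigma}\big),\qquad\text{hence}\qquad\Sigma\le C\ell\big(1+m(m/\ell)^{1/q}\big).$$

The interval $[a',a+\ell/2]\subset[a',n']$ contains at least $\ell/4$ integers. For one of them, therefore, $\|\Delta^k\|^2\le C(1+m(m/\ell)^{1/q})$. Since $\|z^j\|\le\|Bx^j\|+r_0\le C$ for $j\in I$, the assertion holds for this $k$. By (7), it holds for all larger $k$. □

We now pass from mean values to the last iterate.

**Proposition 4.5.** *Let $I=\{a,\dots,n\}$ have $\ell$ elements, let $x^k\in\mathcal S$ for $k\in I$, and let $\delta\ge1/\ell$ satisfy*

$$\sum_{k\in I}e^k\le\delta\ell,\qquad\Lambda(k,k+2)\le\delta\quad\forall k\ge a+\ell/2.$$

*Then $|x^n|_\circ\le C\delta^{1/(2q^2)}$.*

*Proof.* Since $|x^n|_\circ\le1$, we may assume $\delta\le1/64$. Define $Y_m:=\frac1m\sum_{i=0}^{m-1}x^{n-2i}$. For $m\le\ell/16$, the index $k:=n-4m+2$ is at least $a+\ell/2$. Jensen's inequality, (A3), (8) and Proposition 4.4 imply

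$$|Y_m-Y_{2m}|_\circ^q\le\frac1m\sum_{i=0}^{m-1}|x^{n-2i}-x^{n-2i-2m}|_\circ^q\le\frac Cm\|w^{k+2m}-w^k\|^2\le C\Big(\frac1m+\Big(\frac m\ell\Big)^{1/q}\Big).$$

Let $m_1$ and $m_2$ be the largest powers of two not exceeding $\delta^{-1/(2q)}$ and $\ell\sqrt\delta$, respectively. Then $m_1\le m_2\le\ell/8$. We take $q$-th roots and sum over the powers of two in $[m_1,m_2)$. Both resulting sums are geometric, so

$$|Y_{m_1}-Y_{m_2}|_\circ\le C\big(m_1^{-1/q}+(m_2/\ell)^{1/q^2}\big)\le C\delta^{1/(2q^2)}.$$

The hypothesis on $\Lambda(k,k+2)$ gives

$$|x^n-Y_{m_1}|_\circ\le m_1(\delta/c)^{1/q}\le C\delta^{1/(2q)}.$$

Finally, $t^q\le2^{q-1}\phi(t)$ on $[0,1]$, and therefore $|Y_{m_2}|_\circ^q\le C\delta\ell/m_2\le C\sqrt\delta$. The triangle inequality proves the claim. □

It remains to show that the iterates eventually stay in $\mathcal S$. This is part of the proof of our main result.

**Theorem 4.6.** *Let Assumption 2.1 hold, and let $\{x^k\}$ be generated by Algorithm 3.1 with any $\rho\in(0,2]$ and any starting point.*

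*(a) We have $|x^k-x^*|_\circ\to0$.*

*(b) Suppose that $\rho<2$, in which case we put $\nu:=1$, or that there are $N_0\ge0$, $\nu\in(0,1]$ and $\kappa'>0$ such that*

$$\|x^k-x^*\|\le\kappa'\max_{0\le j\le N_0}|x^{k-j}-x^*|_\circ^\nu\tag{11}$$

*whenever $k\ge N_0$ and the maximum is at most one. Then $x^k\to x^*$ strongly, and there are $C$ and $k_0$ with*

$$\|x^k-x^*\|\le C\,\omega(k)^{\nu^2/q^3}\qquad\forall k\ge k_0.$$

*Condition (11) holds with $N_0=0$ and $\nu=1$ if $|\cdot|_\circ$ is equivalent to the norm.*

*(c) Consider a family of problems as in (b) with common constants $\rho,q,\kappa,c_R,L_R$ and, if (11) is used, $N_0,\nu,\kappa'$. Suppose that $\|A\|,\|B\|,\|x^*\|,\|x^0\|,\|w^0\|$ are uniformly bounded and that $\omega(k)\to0$ uniformly. Then $C$ and $k_0$ can be chosen uniformly.*

*Proof.* (a) Put $\sigma(t):=\sup_{k\ge t}\Lambda(k,k+2)$. By (10), $\sigma(t)\to0$ for $t\to\infty$. Call an index $k$ *bad* if $|x^k|_\circ>1/2$.

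Suppose that $n\ge n_0$ is bad, and cut $\{0,\dots,n\}$ after each bad index. By (9), one of the resulting intervals $I=\{a,\dots,\bar n\}$, with $\ell$ elements, satisfies $\sum_Ie^k\le\eta_n\ell$, where $\eta_n:=C\omega(n)$. Its only bad index is $\bar n$. From $e^{\bar n}\ge2^{-q}$ we obtain $\ell\ge2^{-q}/\eta_n$. Define

$$\delta_n:=2^q\eta_n+\sigma(2^{-q-1}/\eta_n).$$

Then $\delta_n\to0$, and $\delta=\delta_n$ satisfies the three inequalities required in Proposition 4.5.

Let $n$ be so large that $\delta_n\le\min\{1/6,c2^{-q}\}$. Then $\ell\ge6$, so the index $\bar n-2\ge a+\ell/2$ belongs to $I$ and is not bad. Lemma 4.2 gives $c\,\phi(|x^{\bar n}-x^{\bar n-2}|_\circ)\le\delta_n$, hence $|x^{\bar n}-x^{\bar n-2}|_\circ\le1/2$. Thus $x^k\in\mathcal S$ for all $k\in I$, including $\bar n$. Proposition 4.5 yields $1/2<C\delta_n^{1/(2q^2)}$, which is impossible for large $n$.

Hence no large index is bad. For large $n$, we can therefore apply Proposition 4.5 to $\{\lceil n/2\rceil,\dots,n\}$. Using (9), we obtain

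$$|x^n|_\circ\le C\big(\omega(n)+\sigma(n/2)\big)^{1/(2q^2)}\to0.\tag{12}$$

(b) The constants may now also depend on $N_0,\nu,\kappa'$. We claim that

$$\sigma(n)\le C\omega(n)^{2\nu/q}\qquad\text{for large }n.\tag{13}$$

By (8), $2\rho\,\sigma(n)\le\|w^{j+2}-w^j\|^2$ for every $j\le n$. If $\rho<2$, then (9) and the monotonicity of $\|v^k\|$ give $\|v^n\|^2\le C\omega(n)$, which implies (13).

If $\rho=2$, then (S.2) gives

$$w^{j+2}-w^j=2\big(B(x^{j+1}-x^j),\ A(x^{j+1}+x^j)\big).\tag{14}$$

For large $n$, estimate (9) provides $N_0+2$ consecutive indices below $n$ at which $|x^k|_\circ\le C\omega(n)^{1/q}\le1$. By (11), the last two of them, $j$ and $j+1$, satisfy $\|x^j\|+\|x^{j+1}\|\le C\omega(n)^{\nu/q}$. Thus (14) proves (13).

Since $n\omega(n)$ is nondecreasing, (12) and (13) give $|x^n|_\circ\le C\omega(n)^{\nu/q^3}$. The norm estimate follows from (A2) and $\|Ax^n\|\le\|v^n\|$ if $\rho<2$, and from (11) if $\rho=2$.

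(c) All constants above depend only on the listed quantities and on $n_0$. Each requirement that $n$ be large depends only on these constants and on majorants of $\omega$ and $\sigma$. Estimate (13), whose proof does not use (a), provides a uniform majorant of $\sigma$. □

In Theorem 4.6, the subdifferential $\partial f$ may be unbounded on bounded sets, whereas $G$ may not. This distinction cannot be dropped, so the theorem has no counterpart for general maximal monotone operators.

**Example 4.7.** We construct a Hilbert space $V$, an injective $A\in\mathcal L(V,V)$, a vector $g$, and a linear maximal monotone operator $F$ with $\langle Fx\mid x\rangle\ge\|x\|^2$, such that the following holds. For $Gx:=Fx-g$, $f=0$, $b=0$, $B=0$, $\rho=1$ and $\mu^0=0$, the iterates

$$x^k=(I+F^{-1}A^*A)^{-k-1}F^{-1}g\tag{15}$$

are unbounded, although $0$ is the only feasible point and solves (1).

Let $\varphi_n(t):=\frac1{10}e^{-t}\sum_{j=1}^n(-1)^j\sin(\pi jt)$. Then

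$$\int_0^1\varphi_n(t)\,dt=\frac1{10}\sum_{j=1}^n\frac{\pi j\,((-1)^j-e^{-1})}{1+\pi^2j^2}\to-\infty.$$

At $\mathrm i\xi$, $\xi\in\mathbb R$, the Laplace transform of $\varphi_n$ equals

$$\frac1{20\mathrm i}\sum_{j=1}^n(-1)^j\Big(\frac1{1+\mathrm i(\xi-\pi j)}-\frac1{1+\mathrm i(\xi+\pi j)}\Big).$$

The function $1/(1+\mathrm it)$ has total variation $\pi$. By Abel summation, the modulus of this expression is at most $(1+\pi)/10<1$.

By the strict bounded real lemma [16], every stable, strictly proper, real rational function of $H^\infty$-norm less than one has the form $p_2^T(\zeta I+P)^{-1}p_1$ with $P+P^T\succ p_1p_1^T+p_2p_2^T$. Thus $\varphi_n(t)=p_2^Te^{-tP}p_1$ for such $P,p_1,p_2$. For $\eta>0$, set

$$U:=\begin{pmatrix}0&\eta p_2^T\\\eta p_1&\eta^2P-I\end{pmatrix},\qquad H:=\begin{pmatrix}0&0\\0&2\eta^{-2}I\end{pmatrix}.$$

For $u=(t,y/\eta)$, we compute

$$\|u\|^2-\|Uu\|^2=(t+p_1^Ty)^2+y^T(P+P^T-p_1p_1^T-p_2p_2^T)y-\eta^2\|tp_1+Py\|^2.$$

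Hence $\|U\|<1$ for small $\eta$, and $F_n:=2(I+U)^{-1}$ satisfies $\langle F_nx\mid x\rangle\ge\|x\|^2$. Since $F_n^{-1}H=\left(\begin{smallmatrix}0&p_2^T/\eta\\0&P\end{smallmatrix}\right)$, the upper left entry of $\exp(-F_n^{-1}H)F_n^{-1}$ is $\frac12(1-\int_0^1\varphi_n)$, which tends to infinity.

Choose a positive definite $H_n$ close to $H$ and a large integer $k_n$, and put $A_n:=(H_n/k_n)^{1/2}$. We can arrange that $\|A_n\|\le1$ and

$$\|(I+F_n^{-1}A_n^*A_n)^{-k_n}F_n^{-1}\|\to\infty.$$

Let $A:=\bigoplus A_n$, and let $F:=\bigoplus F_n$ on its natural domain. The bounded operators $g\mapsto x^k$ in (15) are not uniformly bounded. The Banach–Steinhaus theorem gives the required $g$.

## 5 Exact Rates for Lipschitz Continuous Operators

Under stronger assumptions on $G$, the rate is determined by

$$K(k):=\inf_{\mu\in\mathcal K}\Big\{\|Gx^*+A^*\mu\|+\frac{1+\|\mu\|}{\sqrt k}\Big\}.$$

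This function is nonincreasing, and $\sqrt k\,K(k)$ is nondecreasing. In this section, $C$ denotes constants independent of the iteration indices.

**Theorem 5.1.** *Let $f=0$, let $G$ be Lipschitz continuous and strongly monotone on $V$, and let $x^*$ solve (1). For every $\rho\in(0,2]$, the iterates of Algorithm 3.1 have the following properties.*

*(a) $\|x^k-x^*\|\le CK(k)$ for all $k\ge1$.*

*(b) For $0<s<1/2$, we have $\|x^k-x^*\|=O(k^{-s})$ if and only if $K(k)=O(k^{-s})$.*

*Proof.* Again let $x^*=0$ and $b=0$. The mapping $T:=G+A^*A+B^*B$ is Lipschitz continuous, and (4) reads

$$Tx^k=B^*z^k-A^*\mu^k.\tag{16}$$

(a) If $c$ is the modulus of strong monotonicity, then $\langle Gx+A^*\mu\mid x\rangle\ge\frac c2\|x\|^2-\frac1{2c}\varepsilon(\mu)^2$. Put $a_k:=\|x^k\|+\|x^{k+1}\|+(2-\rho)\|v^k\|$. Summation of (6) gives

$$\sum_{k\le n}a_k^2\le CnK(n)^2\qquad\forall n\ge1.\tag{17}$$

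Let $m:=1$ if $\rho<2$, and $m:=2$ if $\rho=2$. Write $\delta x^k:=x^{k+m}-x^k$, and likewise for the other sequences. Put $D_k:=\|\delta w^k\|$ and $E_k:=(D_k^2-D_{k+m}^2)^{1/2}$. We claim that

$$D_k^2\le CE_ka_k.\tag{18}$$

If $\rho<2$, then (7) gives $\|\delta x^k\|+\|\delta v^k\|\le CE_k$. The definition of $v^k$ yields $\|\delta z^k\|\le CE_k$, and then (16) yields $\|A^*\delta\mu^k\|\le CE_k$. Now (18) follows from

$$D_k^2=\|\delta z^k\|^2+\rho\langle A^*\delta\mu^k\mid x^k\rangle,\qquad\|\delta z^k\|\le\rho\|v^k\|.$$

If $\rho=2$, then (7) gives $\|\delta x^k\|+\|\delta x^{k+1}\|\le CE_k$. Equation (16) at the index $k+1$ becomes

$$Tx^{k+1}-2(B^*B-A^*A)x^k=-B^*z^k-A^*\mu^k.$$

Together with (16), this expresses $B^*z^k$ and $A^*\mu^k$ as Lipschitz functions of $(x^k,x^{k+1})$. Hence $\|B^*\delta z^k\|+\|A^*\delta\mu^k\|\le CE_k$. By (14),

$$D_k^2=2\langle B^*\delta z^k\mid x^{k+1}-x^k\rangle+2\langle A^*\delta\mu^k\mid x^{k+1}+x^k\rangle,$$

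and (18) follows again.

Suppose that $D_{mn}>0$. For $k=0,m,\dots,(n-1)m$, estimate (18) implies

$$D_{k+m}^{-2}-D_k^{-2}\ge E_k^2/D_k^4\ge1/(Ca_k^2).$$

We add these inequalities and use $\sum a_k^{-2}\ge n^2/\sum a_k^2$ together with (17). This gives $D_{2n}^2\le D_{mn}^2\le CK(n)^2/n$, which is also true if $D_{mn}=0$.

Now let $k\ge4$ and $n:=\lfloor k/4\rfloor$. By (17), one of the indices $j=k-mi$, $0\le i<n$, satisfies $\|x^j\|\le CK(n)$. Since $j\ge2n$, inequality (8) gives

$$\|x^k-x^j\|\le\sqrt n\Big(\sum_{l\ge2n}\|\delta x^l\|^2\Big)^{1/2}\le C\sqrt n\,D_{2n}\le CK(n).$$

As $K(n)\le\sqrt{k/n}\,K(k)$, statement (a) follows.

(b) One implication is (a). Conversely, let $\|x^k\|=O(k^{-s})$. The recursion $z^{k+1}=(1-\rho)z^k+\rho Bx^k$ shows $\|z^k+z^{k+1}\|=O(k^{-s})$, both for $\rho<2$ and for $\rho=2$. Adding (16) at $k$ and $k+1$ therefore gives $\|G0+A^*\mu^k\|=O(k^{-s})$. Consequently,

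$$\|\mu^{2n}-\mu^n\|^2=\rho\sum_{j=n}^{2n-1}\langle A^*(\mu^{2n}-\mu^n)\mid x^j\rangle=O(n^{1-2s}).$$

Since $s<1/2$, dyadic summation gives $\|\mu^n\|=O(n^{1/2-s})$ for powers of two. The choice $\mu=\mu^n$ yields $K(n)=O(n^{-s})$ for these $n$, and monotonicity extends this to all $n$. □

## 6 Application to Domain Decomposition

### 6.1 The Problem and the Methods

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $2d/(d+1)\le p<\infty$, with conjugate exponent $p'$. For $u\in L^{p'}(\Omega)$, consider

$$-\operatorname{div}\mathbf a(\cdot,\nabla y)=u,\qquad y\in W_0^{1,p}(\Omega).\tag{19}$$

Here $\mathbf a$ is a Carathéodory mapping with $\mathbf a(\cdot,0)\in L^{p'}$. We assume that, almost everywhere and for all $\xi,\eta\in\mathbb R^d$,

$$\begin{aligned}(\mathbf a(\cdot,\xi)-\mathbf a(\cdot,\eta))\cdot(\xi-\eta)&\ge c_1(1+|\xi|+|\eta|)^{p-q}|\xi-\eta|^q,\\|\mathbf a(\cdot,\xi)-\mathbf a(\cdot,\eta)|&\le c_2(1+|\xi|+|\eta|)^{p-1-\nu}|\xi-\eta|^\nu,\end{aligned}\tag{20}$$

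where $c_1,c_2>0$, $q\ge\max\{p,2\}$ and $0<\nu\le\min\{1,p-1\}$. This includes the $p$-Laplacian and all linear equations with a bounded, measurable, uniformly elliptic coefficient matrix, symmetric or not. Every right-hand side in $W^{-1,p'}(\Omega)$ can be absorbed into $\mathbf a(\cdot,0)$. By the Browder–Minty theorem, (19) has a unique solution $y^*$.

Let $\Omega_1,\dots,\Omega_N$ be disjoint Lipschitz subdomains whose closures cover $\overline\Omega$. Put $\Gamma_i:=\partial\Omega_i\cap\partial\Omega$ and $\Gamma_{ij}:=\partial\Omega_i\cap\partial\Omega_j$. Only pairs $i\ne j$ for which $\Gamma_{ij}$ has positive surface measure are considered, and they are called *neighbors*. Define

$$V_i:=\{y_i\in W^{1,p}(\Omega_i)\mid y_i=0\text{ a.e. on }\Gamma_i\},\qquad V:=\prod_iV_i,\qquad\mathcal K:=\prod_{i<j}L^2(\Gamma_{ij}),$$

$$\langle G_iy_i\mid v_i\rangle:=\int_{\Omega_i}\big(\mathbf a(\cdot,\nabla y_i)\cdot\nabla v_i-uv_i\big),\qquad|y|_\circ^p:=\sum_i\|\nabla y_i\|_{L^p(\Omega_i)}^p.$$

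The lower bound on $p$ makes the traces continuous into $L^2$. So the jump operator $(Jy)_{ij}:=y_i-y_j$ belongs to $\mathcal L(V,\mathcal K)$, and its kernel is $W_0^{1,p}(\Omega)$. Thus (19) is problem (1) with $f=0$, $b=0$, $G=(G_i)_i$, and $A$ any positive multiple of $J$.

Fix $\beta>0$. Given Robin data $\lambda_{ij}^k\in L^2(\Gamma_{ij})$, Lions' method determines $y_i^k\in V_i$ from

$$\langle G_iy_i^k\mid v_i\rangle+\sum_j\int_{\Gamma_{ij}}(\beta y_i^k-\lambda_{ij}^k)v_i=0\qquad\forall v_i\in V_i.\tag{21}$$

We consider three methods.

* **(P)** The parallel method of Lions uses $\lambda_{ij}^{k+1}:=2\beta y_j^k-\lambda_{ji}^k$ for all neighbors.
* **(S)** The sequential method solves (21) for $i=1,\dots,N$ in turn. For $i<j$, it uses $\lambda_{ji}^k:=2\beta y_i^k-\lambda_{ij}^k$ and $\lambda_{ij}^{k+1}:=2\beta y_j^k-\lambda_{ji}^k$.
* **(J)** For $p=2$, the regularized Jacobi-type ADMM is obtained from Remark 3.2 (b) with the constraint $Jy=0$.

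The initial Robin data in $L^2$ and the starting point of (J) are arbitrary. All subproblems have continuous, strictly monotone and coercive operators, so they are uniquely solvable.

**Lemma 6.1.** *Each of the three methods is an instance of Algorithm 3.1 for which Assumption 2.1 holds with the solution $y^*$. Methods (P) and (S) have $\rho=2$ and satisfy (11).*

*Proof.* Condition (A2) follows from the Poincaré inequality on each subdomain, because $J$ is injective on the piecewise constant elements of $V$. Hölder's inequality and (20) give (A3) and

$$\|Gy-Gy'\|\le C(1+|y|_\circ+|y'|_\circ)^{p-1-\nu}|y-y'|_\circ^\nu.\tag{22}$$

Method (J) is covered by Remark 3.2 (b). For (P), take $\mathcal Z:=\mathcal K$ and $\rho:=2$. For $i<j$, put

$$(Ay)_{ij}:=\sqrt{\beta/2}\,(y_i-y_j),\qquad(By)_{ij}:=\sqrt{\beta/2}\,(y_i+y_j),$$

$$\lambda_{ij}=\sqrt{\beta/2}\,(z_{ij}-\mu_{ij}),\qquad\lambda_{ji}=\sqrt{\beta/2}\,(z_{ij}+\mu_{ij}).$$

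Then (4) is (21), and (S.2) is the update in (P).

For (S), use Remark 3.2 (c) with $A:=\sqrt\beta J$, $\rho:=2$, and $\lambda_{ij}=-\sqrt\beta\,\mu_{ij}$ for $i<j$. Then (5) and (S.2) give (S). Moreover,

$$\langle Sy^*\mid v\rangle=\beta\sum_{i<j}\int_{\Gamma_{ij}}y^*(v_i-v_j),\tag{23}$$

so $Sy^*\in\operatorname{ran}A^*$.

It remains to prove (11). Let $i,j$ be neighbors. At almost every point of $\Gamma_{ij}$, both $\Omega_i$ and $\Omega_j$ have density $1/2$. By the cone property, such a point lies neither on $\partial\Omega$ nor in the closure of a third subdomain. Hence there is $\zeta\in C_c^\infty(\Omega)$ with $\int_{\Gamma_{ij}}\zeta=1$ whose support avoids the closures of all other subdomains.

In both methods, $\lambda_{ij}^k+\lambda_{ji}^l=2\beta y_j^l$ for $k\ge1$, with $l=k$ or $l=k-1$. Testing the two corresponding equations (21) with $\zeta$ and adding them gives

$$\langle G_iy_i^k\mid\zeta\rangle+\langle G_jy_j^l\mid\zeta\rangle+\beta\int_{\Gamma_{ij}}(y_i^k-y_j^l)\zeta=0.$$

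The solution $y^*$ satisfies the same identity. Let $\tilde y^k:=y^k-y^*$. If $|\tilde y^k|_\circ,|\tilde y^l|_\circ\le1$, then the Poincaré inequality and (22) yield

$$\|\tilde y_i^k\|\le C\Big(|\tilde y^k|_\circ+\Big|\int_{\Gamma_{ij}}\tilde y_i^k\zeta\Big|\Big)\le C\big(\|\tilde y_j^l\|+|\tilde y^k|_\circ^\nu+|\tilde y^l|_\circ^\nu\big).$$

If $\Gamma_j$ has positive measure, then $\|\tilde y_j^l\|\le C|\tilde y^l|_\circ$. Every subdomain is joined to such a subdomain by a chain of neighbors, since otherwise a nonzero piecewise constant function would lie in $\ker J$. Following a shortest chain proves (11) with $N_0=N$. □

### 6.2 Convergence and Mesh Independence

For the discrete statement, let $\Omega$ and the subdomains be polyhedral. Take a shape-regular family of conforming simplicial meshes of width $h$ that resolve the partition. Let $V_h\subset V$ consist of the functions that are continuous and piecewise linear on each subdomain. The discrete methods solve the same variational subproblems in $V_h$, with exact integration and with starting data bounded independently of $h$. Their iterates are denoted by $y_h^k$.

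**Theorem 6.2.** *In the setting of Section 6.1, the following statements hold for (P), for (S) and, if $p=2$, for (J).*

*(a) We have $y_i^k\to y^*|_{\Omega_i}$ strongly in $W^{1,p}(\Omega_i)$ for all $i$.*

*(b) If $\mathbf a(\cdot,\nabla y^*)$ and $u$ belong to $L^s(\Omega)$ for some $s>p'$, then $\|y^k-y^*\|=O(k^{-\alpha})$ for some $\alpha>0$.*

*(c) In the finite element setting, for every $\epsilon>0$ there are $k_0$ and $h_0>0$ such that*

$$\|y_h^k-y^*\|\le\epsilon\qquad\text{for all }k\ge k_0\text{ and all }h\le h_0.$$

*Proof.* (a) Combine Lemma 6.1 with Theorem 4.6 (b).

(b) It suffices to show that $\omega$ decays algebraically. By (23), passing from $G$ to $G+S$ only shifts the argument of $\varepsilon$ by a fixed vector, so we consider $G$. We may assume $s<\infty$. Put $\mathbf q:=\mathbf a(\cdot,\nabla y^*)$, $\varkappa:=1/p'-1/s$, and

$$E_i(\mathbf q,v):=\int_{\Omega_i}(\mathbf q\cdot\nabla v+v\operatorname{div}\mathbf q).$$

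Then $\langle Gy^*\mid v\rangle=\sum_iE_i(\mathbf q,v_i)$. By a partition of unity and reflection in Lipschitz charts with the Piola transform, $\mathbf q$ extends to a compactly supported field with $\mathbf q,\operatorname{div}\mathbf q\in L^s(\mathbb R^d)$. Let $\mathbf q_\tau$ be its mollification at scale $\tau\le1$ with an even kernel. Green's formula gives

$$\sum_iE_i(\mathbf q_\tau,v_i)=-\langle\mu_\tau\mid Av\rangle,$$

where $\mu_\tau$ is a fixed multiple of the normal component of $\mathbf q_\tau$. In particular, $\|\mu_\tau\|\le C\tau^{-d}$.

Let $v\in V_i$ have norm one. Extend it to $W^{1,p}(\mathbb R^d)$, and let $v_\delta$ be its mollification at scale $\delta:=\sqrt\tau$. Put $\chi:=\max\{0,1-\operatorname{dist}(\cdot,\partial\Omega_i)/\delta\}$. The function $\chi(v-v_\delta)$ has the same trace as $v-v_\delta$. It is bounded in $W^{1,p}$ and supported in a set of measure $O(\delta)$. Since $E_i$ depends only on the trace of its second argument, Hölder's inequality gives

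$$|E_i(\mathbf q-\mathbf q_\tau,v-v_\delta)|\le C\delta^\varkappa.$$

Next, a translation of length at most $\tau$ changes $1_{\Omega_i}(\nabla v_\delta,v_\delta)$ by at most $C(\tau/\delta+\tau^\varkappa)$ in $L^{s'}$. The first term comes from $\|v_\delta\|_{W^{2,p}}\le C/\delta$, and the second from Hölder's inequality on the $\tau$-neighborhood of $\partial\Omega_i$. Moving the mollifier to this function gives

$$|E_i(\mathbf q-\mathbf q_\tau,v_\delta)|\le C(\tau/\delta+\tau^\varkappa).$$

Thus $\varepsilon(\mu_\tau)\le C\tau^{\varkappa/2}$ and $\omega(n)\le C(\tau^{\varkappa/2}+\tau^{-2d}/n)$. Choose $\tau:=n^{-1/(4d)}$.

(c) Let $y_h\in V_h\cap\ker J$ be the conforming Galerkin solution. These solutions are bounded by coercivity. For every $v_h\in V_h\cap\ker J$, Galerkin orthogonality and (A3) give

$$\|y_h-y^*\|^q\le C\langle Gy_h-Gy^*\mid v_h-y^*\rangle.$$

Hence $y_h\to y^*$ for $h\to0$.

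The discrete methods are instances of Algorithm 3.1 on $V_h$ with the solution $y_h$. They inherit the constants in (A2) and (A3), and their first iterates are uniformly bounded by coercivity. For (P) and (S), the proof of (11) works uniformly for small $h$ if $\zeta$ is replaced by its nodal interpolant.

Write $G$ for $G+S$ in case (S). The function $\omega_h$ of the discrete problem satisfies

$$\omega_h(n)\le\omega(n)+\|Gy_h-Gy^*\|,$$

and the last term tends to zero with $h$. Also, $\omega_h(n)\to0$ for each fixed $h$ by Lemma 2.2. Therefore $\sup_m\omega_{h_m}(n)\to0$ along every sequence $h_m\to0$. By Theorem 4.6 (c), $\|y_{h_m}^{k_m}-y^*\|\to0$ whenever $k_m\to\infty$ and $h_m\to0$. This is equivalent to the assertion. □

**Remark 6.3.** Let $p=q=2$ and $\nu=1$, and let $u$ and $\mathbf a(\cdot,0)$ belong to $L^{s_0}$ for some $s_0>2$. Then $\nabla y^*\in L^s$ for some $s>2$ by the Meyers-type estimate of Gröger [9]. Thus, for such data, the rate is algebraic for every bounded, measurable, uniformly elliptic coefficient matrix and every Lipschitz partition.

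### 6.3 A Checkerboard Example

Let $\Omega=(-1,1)^2$ be divided into its four quadrants, and let $0<\tau<1/2$. Take $\mathbf a(\cdot,\xi)=\cot^2(\tau\pi/4)\,\xi$ in the first and third quadrants, and $\mathbf a(\cdot,\xi)=\xi$ in the other two. Every contrast larger than $3+2\sqrt2$ arises in this way. In polar coordinates, Kellogg's singular solution [12] is

$$r^\tau\cos\big(\tau(\vartheta-\tfrac\pi4)\big)\quad\text{for }0\le\vartheta\le\tfrac\pi2,\qquad-\cot(\tfrac{\tau\pi}4)\,r^\tau\sin\big(\tau(\vartheta-\tfrac{3\pi}4)\big)\quad\text{for }\tfrac\pi2\le\vartheta\le\pi,$$

extended as an odd function under reflection in the origin. Multiply it by a radial function $\chi\in C_c^\infty(\Omega)$ that equals one near the origin. The product $y^*$ solves (19) with $p=2$ and a bounded right-hand side. Green's formula gives

$$\langle Gy^*\mid v\rangle=\sum_{i<j}\int_{\Gamma_{ij}}q_{ij}(v_i-v_j),\qquad q_{ij}=\pm c_\tau\chi(r)r^{\tau-1},\quad c_\tau\ne0.\tag{24}$$

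**Proposition 6.4.** *This problem has no multiplier, and the $L^2$-norm of the Robin data in (P) and (S) tends to infinity. Nevertheless, all three methods satisfy $\|y^k-y^*\|=O(k^{-\tau})$, and the exponent $\tau$ cannot be increased.*

*Proof.* Since $q_{ij}\notin L^2$, there is no multiplier. If the Robin data had a bounded subsequence, Theorem 6.2 (a) would allow us to pass to the limit in (21) and conclude $q_{ij}\in L^2$.

Each subdomain has a Dirichlet boundary, so Theorem 5.1 applies. It remains to show that $K(k)$ is of exact order $k^{-\tau}$. By (23), we may again ignore $S$.

For the upper bound, let $k$ be large, and replace $q_{ij}$ on $\{r<1/k\}$ by its mean value there. The resulting function $\bar q_{ij}$ has $L^2$-norm $O(k^{1/2-\tau})$. The difference $q_{ij}-\bar q_{ij}$ has mean zero and lies in $L^s$ for some $s>1$. The trace theorem, the Poincaré inequality and the scale invariance of the planar Dirichlet integral give

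$$\Big|\int_{\Gamma_{ij}}(q_{ij}-\bar q_{ij})v_i\Big|\le Ck^{-\tau}\|\nabla v_i\|_{L^2(\Omega_i)},$$

and likewise for $v_j$. Hence $K(k)\le Ck^{-\tau}$.

For the lower bound, take a smooth $\zeta\ge0$ with $\zeta(1,0)>0$, supported in the disc of radius $1/2$ about $(1,0)$. Let $v:=\zeta(k\,\cdot)$ in the first quadrant and $v:=0$ elsewhere. For large $k$, we have $\|v\|\le C$ and $\|Av\|\le Ck^{-1/2}$. By (24), $|\langle Gy^*\mid v\rangle|$ is a fixed positive multiple of $k^{-\tau}$. Therefore

$$k^{-\tau}\le C\big(\|Gy^*+A^*\mu\|+\|\mu\|k^{-1/2}\big)\qquad\forall\mu\in\mathcal K.\qquad\square$$

## 7 Final Remarks

For the class of problems in Assumption 2.1, the primal iterates of ADMM-type methods converge, in the sense of Theorem 4.6, whether or not the underlying proximal-point iteration has a fixed point. In domain decomposition, interface regularity therefore affects the speed of Lions' method, but it is not needed for convergence.

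Some questions remain open. Example 4.7 shows that the boundedness of $G$ cannot simply be omitted, but we do not know whether the power in (A3) can be replaced by an arbitrary modulus. The exponent in Theorem 4.6 is not optimal in general, as Theorem 5.1 shows. Finally, indefinite problems such as the Helmholtz equation are not covered, because our proof needs the monotonicity gap to control the differences of the iterates.
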